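# Delocalization of the maximum of $N$ vicious walkers in the left tail: application to the directed polymer endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the law of the time $\tau_M$ at which $N$ non-intersecting Brownian excursions reach their maximal height $M$, given that $M$ is atypically small. We assume that $M/\sqrt N$ is bounded below and that $\sqrt{2N}-M\gg N^{-1/6}(\log N)^{2/3}$. The usual concentration of $\tau_M$ within $O(N^{-1/3})$ of $1/2$ then fails. Instead $\tau_M$ spreads over an explicit interval, with a density given parametrically by the cube of a Jacobi elliptic function. When $M/\sqrt{2N}$ has a limit in $(0,1)$, we also obtain the large deviation function outside this interval. We then treat the Airy$_2$ process minus a parabola, whose maximizer describes the endpoint of a directed polymer. Given that the maximum equals $m\to-\infty$, the maximizer divided by $\sqrt{|m|/2}$ converges in total variation to the density $\frac{8}{3\pi}(1-\theta^2)^{3/2}$ on $[-1,1]$, with an explicit cubic rate function outside.

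## 1 Introduction

At zero temperature, a directed polymer with one free end follows the path of largest weight through a random medium. In the solvable models in $1+1$ dimensions, the rescaled weight and endpoint of this path converge [1,2] to
$$\mathcal M=\max_x\,(\mathcal A_2(x)-x^2),\qquad \mathcal T=\arg\max_x\,(\mathcal A_2(x)-x^2),$$
where $\mathcal A_2$ is the Airy$_2$ process. Their joint probability density function (jpdf) was found by Moreno Flores, Quastel and Remenik [3] and, in another form, by Schehr [4]. For $s=2^{2/3}\mathcal M$ and $w=2^{4/3}\mathcal T$, the second form is
$$P(s,w)=\frac4{\pi^2}\,\mathcal F_1(s)\int_s^\infty h(x,w)h(x,-w)\,dx. \tag{1}$$
Here $\mathcal F_1$ is the GOE Tracy–Widom distribution function, which is the law of $s$, and $h$ is recalled in section 4. Formula (1) was proved in Ref. [5]. The tail $e^{-4|\mathcal T|^3/3}$ of the endpoint was studied in Refs. [4,6] and expanded to all orders by Bothner and Liechty [7].

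Schehr derived (1) from $N$ non-intersecting Brownian excursions on $[0,1]$. Let $M$ be the maximum of the top path and $\tau_M=\frac12+u$ its position. Write $P_N(M,u)$ for their jpdf, which is known exactly [8,9], and $F_N$ for the distribution function of $M$. Two regimes are analyzed in Ref. [4]. For $M-\sqrt{2N}=O(N^{-1/6})$, one has $u=O(N^{-1/3})$ and the limit is (1). In the right tail $M>\sqrt{2N}$, one finds $P_N\approx e^{-M^2\varphi(c,u)}$ with $c\simeq2N/M^2<1$, and $u$ again concentrates at $0$.

The left tail $c>1$ corresponds to the strong coupling phase of Yang–Mills theory on the sphere [10,11]. There, the large deviations of $M$ alone were computed in Ref. [12]. Liechty and Wang found Pearcey-type limits in this phase for walkers on a circle or between walls [13,14], and Dahlqvist and Norris found the macroscopic density on the circle [15]. For polymers, Basu, Ganguly and Sly [16] proved that a lower large deviation of the weight prevents the optimal path from concentrating around any deterministic curve. Lower tail probabilities in the Airy scaling are studied in Refs. [17,18]. To our knowledge, the conditional law of $\tau_M$, or of $\mathcal T$, has not been determined in the left tail.

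We determine both laws, and thereby show that the concentration found in Ref. [4] does not extend to this side of the transition. Set $c=(2N+1)/M^2$. For $c>1$ define $k\in(0,1)$ by
$$\pi^2c=8EK-4(1-k^2)K^2, \tag{2}$$
where $K,E$ are the complete elliptic integrals of modulus $k$. This relation is a bijection [13,15], and $c-1\sim k^2/2$ as $k\to0$. Let $Z(v)=\int_0^v(\operatorname{dn}^2-E/K)$ be Jacobi's zeta function. Define
$$u_*=\frac{1-E/K}{2k},\qquad \sigma_k(u)=\operatorname{sn}v\quad\text{where}\quad |u|=\frac{Z(v)}{2k\operatorname{sn}v},\quad 0<v\le K, \tag{3}$$
and put $\sigma_k(u)=0$ for $|u|\ge u_*$. We check in section 3.1 that the last ratio in (3) decreases from $u_*<\frac12$ to $0$. Let $p_N(u|M)$ denote the conditional density of $u$.

**Theorem 1.** *Fix $\varepsilon_0>0$. Let $N\to\infty$ with*
$$M\ge\varepsilon_0\sqrt N,\qquad \frac{\sqrt{2N}-M}{N^{-1/6}(\log N)^{2/3}}\to+\infty. \tag{4}$$

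*(i) Uniformly in $|u|<\frac12$,*
$$\frac{P_N(M,u)}{F_N(M)}=\frac{(4kKM)^3}{3\pi^4}\left[\sigma_k(u)^3+o(1)\right]. \tag{5}$$
*Moreover, the total variation distance between $p_N(\cdot|M)$ and the probability density proportional to $\sigma_k^3$ tends to $0$.*

*(ii) Suppose that $c$ has a limit larger than $1$, and evaluate $c,k,u_*$ at this limit. For fixed $u_*<|u|<\frac12$, one has $M^{-2}\log p_N(u|M)\to-\varphi(c,u)<0$, where*
$$\varphi(c,u)=\frac{8K^2}{\pi^2}\max_{\eta\ge0}\left[|u|\eta^2-\int_0^\eta\frac{(\eta-x)(x^2+1-E/K)}{\sqrt{(x^2+k^2)(x^2+1)}}\,dx\right]. \tag{6}$$

At $k=0$, formula (6) becomes $\frac{4|u|}{1-4u^2}-\log\frac{1+2|u|}{1-2|u|}$, which is the function $\varphi(1,u)$ of Ref. [4]. For $c>1$, its single zero opens into the interval $[-u_*,u_*]$. By Landen's transformation, $\frac12-u_*$ is the Pearcey time of Ref. [13], as a fraction of the total time. As $c\to\infty$ the limit law becomes uniform. As $c\to1$ one has $u_*\sim k/4$ and $\sigma_k(\theta u_*)\to(1-\theta^2)_+^{1/2}$. The same profile governs the polymer.

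**Theorem 2.** *As $s\to-\infty$, uniformly in $w\in\mathbb R$,*
$$\frac{P(s,w)}{\mathcal F_1(s)}=\frac1{12\pi}\left(2|s|-w^2\right)_+^{3/2}+o(|s|^{3/2}). \tag{7}$$
*Given $\mathcal M=m\to-\infty$, the law of $\mathcal T/\sqrt{|m|/2}$ converges in total variation to $\frac8{3\pi}(1-\theta^2)_+^{3/2}\,d\theta$. For fixed $|\theta|>1$,*
$$\lim_{s\to-\infty}|s|^{-3/2}\log\frac{P(s,\theta\sqrt{2|s|})}{\mathcal F_1'(s)}=-\frac{(|\theta|-1)^2(|\theta|+2)}{3\sqrt2}. \tag{8}$$

Thus, with $t_*=\sqrt{|m|/2}$, the exponent $\frac43|\mathcal T|^3$ is replaced by $\frac43(|\mathcal T|-t_*)_+^2(|\mathcal T|+2t_*)$.

In section 2 we write $P_N$ as an average over a lattice gas and show that it is unimodal in $u$. Section 3 proves Theorem 1. Section 4, which can be read independently, proves Theorem 2, and section 5 concludes. Appendix A verifies the properties of the equilibrium density.

## 2 The joint probability density function in terms of a lattice gas

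Put $T=\pi^2/M^2$ and $t=\frac T2(\frac12+u)$. Let $\phi_1,\phi_2,\dots$ be the orthonormal vectors in $\ell^2(\{1,2,\dots\})$ such that $\phi_j(n)e^{Tn^2/4}$ is an odd polynomial of degree $2j-1$ with positive leading coefficient. Set $a_u(n)=(-1)^nn\,e^{-uTn^2/2}$. The exact formula of Rambeau and Schehr [8], in the form given in section 2 of Ref. [4], is
$$P_N(M,u)=\frac{\pi^2}{M^3}F_N(M)\,\Pi(u),\qquad \Pi(u)=\sum_{j=1}^N\langle\phi_j,a_u\rangle\langle\phi_j,a_{-u}\rangle. \tag{9}$$
The sums defining the brackets converge absolutely for $|u|<\frac12$. The function $\Pi$ is even and nonnegative, and $p_N(u|M)=\Pi(u)/\int\Pi$.

### 2.1 Unimodality

**Lemma 1.** *For all $N$ and $M$, $\Pi(u)$ is nonincreasing in $|u|$.*

*Proof.* Restrict the lattice to $\{1,\dots,R\}$, with $R>N$, and let $\phi^R_1,\dots,\phi^R_R$ be the corresponding orthonormal basis. A finite difference of order $2R$ annihilates polynomials of lower degree. Hence, for some $c_R\neq0$,
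$$\phi_R^R(n)=c_R(-1)^nn\,e^{Tn^2/4}\binom{2R}{R+n}\Big/\binom{2R}{R}.$$
In the basis $(-1)^j\phi_j^R$, multiplication by $-n^2$ is a symmetric tridiagonal matrix $J$ with positive off-diagonal entries. All minors of $B_t=e^{tJ}$ are therefore nonnegative [19].

Put $t'=T/2-t$. By dominated convergence,
$$\Pi(u)=\lim_{R\to\infty}c_R^{-2}\sum_{j\le N}B_t(R,j)B_{t'}(R,j).$$
The $t$-derivative of the sum telescopes to
$$J_{N,N+1}\left[B_{t'}(R,N)B_t(R,N+1)-B_{t'}(R,N+1)B_t(R,N)\right].$$
For $t<t'$, insert $B_{t'}=B_{t'-t}B_t$. The bracket becomes a nonnegative combination of minors of $B_t$, with rows $i<R$ and columns $N<N+1$. ∎

### 2.2 Particles and holes

Let $X$ be a random set of $N$ positive integers with probability $\det[\phi_j(n)]^2_{j\le N,\,n\in X}$. Its elements are called particles, and the other positive integers are called holes. Define
$$Q(z)=z\prod_{n\in X}(z^2-n^2),\qquad \ell_n(z)=\frac{2nQ(z)}{Q'(n)(z^2-n^2)},\qquad r_{nm}=\ell_n(m)e^{-T(m^2-n^2)/4}.$$
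The $\ell_n$, $n\in X$, form the Lagrange basis of the odd polynomials of degree less than $2N$.

Replacing $n$ by $m$ multiplies the determinant by $r_{nm}$. Let $\mathcal K$ be the projection onto $\phi_1,\dots,\phi_N$. The Cauchy–Binet formula, and the change of configuration $n\to m$, give respectively
$$\mathbb E[\mathbf 1_{n\in X}\,r_{nm}]=\mathcal K(n,m),\qquad \mathbb E[\mathbf 1_{n\in X}\,r_{nm}^2]\le1. \tag{10}$$
Therefore
$$\Pi(u)=\mathbb E\sum_{n\in X}n^2A_n,\qquad A_n=\sum_{m\ge1}(-1)^{n+m}\frac mn\,\ell_n(m)\,e^{-t(m^2-n^2)}. \tag{11}$$

In the variable $y=z^2$, introduce
$$H(y)=\frac{Q(z)}{\sin\pi z}=H(0)\prod_{m\text{ hole}}\Big(1-\frac y{m^2}\Big)^{-1},\qquad \Lambda_n(y)=\frac{H(y)\,e^{-t(y-n^2)}}{H(n^2)\,(y-n^2)}.$$
The $m$-th term of $A_n$ is the residue of $\Lambda_n$ at $m^2$, and the residue at $n^2$ is $1$. On the lines $\operatorname{Re}y=(j+\frac12)^2$, the point $z$ is at distance at least $\frac14$ from $\mathbb Z$, so that $|\sin\pi z|\asymp e^{\pi|\operatorname{Im}z|}$. Sending such a line to $+\infty$, we obtain for any real $\gamma$ that is not a pole
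$$A_n=\mathbf 1_{n^2<\gamma}+\sum_{\substack{m\text{ hole}\\ m^2<\gamma}}\operatorname*{Res}_{y=m^2}\Lambda_n-\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}\Lambda_n(y)\,dy. \tag{12}$$

Suppose now that every hole exceeds $n$. Let $S_n=\sum_{m\text{ hole}}\mathbf e_m/(m^2-n^2)$, where the $\mathbf e_m$ are independent standard exponential variables. Its moment generating function at $y-n^2$ is $H(y)/H(n^2)$. For $\gamma<n^2$, formula (12) is thus a Laplace inversion, and
$$A_n=\operatorname{Prob}(S_n\le t)\in[0,1]. \tag{13}$$

## 3 Analysis of $\Pi(u)$ in the left tail

We assume (4) throughout this section. Set
$$\alpha=\frac{4kK}T,\qquad\beta=\frac{4K}T,\qquad\lambda=\frac{T\alpha^2u_*}2.$$
Then $T\asymp1/N$, $\beta\asymp N$, $u_*\asymp k$ and
$$\lambda\asymp Nk^3\gg\log N.$$
It suffices to argue along subsequences on which $k$ converges to some $k_\infty\in[0,1)$. Positive constants $C,\delta$ may depend on fixed parameters, but not on $N$ or $X$. By (9), formula (5) is equivalent to
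$$\Pi(u)=\tfrac13\alpha^3\left[\sigma_k(u)^3+o(1)\right]. \tag{14}$$

### 3.1 The equilibrium density

We use the Douglas–Kazakov density $\rho$ [11], whose properties are verified in Appendix A. It is even and continuous, with mass $2N+1$. It equals $1$ on $[0,\alpha]$, decreases on $[\alpha,\beta]$, and vanishes beyond $\beta$. Put
$$g(z)=\int\log|z-x|\,\rho(x)\,dx,\qquad U(x)=g(x)-Tx^2/4.$$
Then $U$ equals a constant $U_*$ on $[\alpha,\beta]$, and $U\le U_*$ on $[\beta,\infty)$. Furthermore,
$$U'(\alpha\operatorname{sn}v)=-2KZ(v)\le0\quad(0\le v\le K),\qquad\int_\alpha^{2\alpha}(1-\rho)\ge\delta\lambda. \tag{15}$$

Since $\int_0^\infty\log|1-z^2/x^2|\,dx=\pi|\operatorname{Im}z|$, we can write, for $y=z^2$,
$$\psi(y):=g(z)-\pi|\operatorname{Im}z|=g(0)-\int_\alpha^\infty\log\Big|1-\frac y{x^2}\Big|\,(1-\rho(x))\,dx. \tag{16}$$
In particular, for real $\gamma\le\alpha^2$ and $\xi$,
$$\psi(\gamma+i\xi)-\psi(\gamma)=-\frac12\int_\alpha^\infty\log\Big(1+\frac{\xi^2}{(x^2-\gamma)^2}\Big)(1-\rho(x))\,dx. \tag{17}$$

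For $u=-\theta u_*<0$, define $\Psi(y)=\psi(y)-ty-U_*$ if $y\le\alpha^2$, and $\Psi(y)=|u|Ty/2$ if $y\ge\alpha^2$. Thus, for real $x$,
$$\Psi(x^2)=(U(x)-U_*)_++|u|Tx^2/2.$$
By (15),
$$\frac d{d\eta}\Psi(\alpha^2\eta)=\lambda\,[\theta-f_k(\eta)],\qquad f_k(\operatorname{sn}^2v)=\frac{Z(v)}{(1-E/K)\operatorname{sn}v}. \tag{18}$$
The first equation defines $f_k$ on all of $\mathbb R$. One has $f_k(0)=1$, and $f_k=0$ on $[1,\infty)$.

By (16), the first three derivatives of $\psi$ are positive on $(-\infty,\alpha^2)$. Hence $f_k$ is strictly decreasing and concave on $(-\infty,1]$, and $\Psi$ is convex. Also $u_*<\frac12$, because $\psi'(0)=\frac T2(\frac12-u_*)$. This justifies (3), and shows that for $\theta<1$ the minimum of $\Psi$ is at $\alpha^2\sigma_k(u)^2$. Finally, $f_k\to f_{k_\infty}$ uniformly on $[0,1]$, where $f_0(\eta)=\sqrt{1-\eta}$.

### 3.2 A maximum principle

Call $[j-\frac12,j+\frac12]$ the cell of $j$. Let $\nu$ be the indicator of the union of the cells of the zeros of $Q$. Define $g_\nu$ and $U_\nu$ as above, with $\nu$ in place of $\rho$.

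For $|z|\ge\frac14$ one has $\int_{-1/2}^{1/2}\log|z-x|\,dx=\log|z|+O(|z|^{-2})$. Summing over the zeros gives
$$\log|Q(z)|=g_\nu(z)+O(1),\qquad\log|Q'(n)|=g_\nu(n)+O(1), \tag{19}$$
for $z$ at distance at least $\frac14$ from the zeros, and for $n\in X$. Since $0\le\nu\le1$ and $\int\nu=2N+1$, the function $g_\nu$ varies by $O(\log N)$ on each cell.

Let $U_+$ be the maximum of $U_\nu$ over the cells of the holes $m\le\beta+1$. Such holes exist because $\beta>N$. Let $U_-$ be the minimum of $U_\nu$ over the cells of the particles, and put $\Omega=U_+-U_-$.

The next lemma adapts to a lattice with exclusion two ideas used for Coulomb gases: moving a single particle, and applying the maximum principle. See Ameur [20] and Thoma [21].

**Lemma 2.** *For every configuration, $U_-\le U_*\le U_+$ and*
$$U_--U_*\le g_\nu(z)-g(z)\le U_+-U_*\qquad(z\in\mathbb C). \tag{20}$$
*Every hole $m\le\alpha$ satisfies $U(m)-U_*\le\Omega$. Moreover, $\mathbb E\,e^{3\Omega/2}\le N^C$.*

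*Proof.* The function $D=g_\nu-g$ is continuous on the Riemann sphere. It is harmonic near infinity and vanishes at infinity.

It is subharmonic off the support of $(\rho-\nu)_+$. Up to reflection, this support lies in the cells of holes and in $[0,\beta]$. There $U_\nu\le U_+$ and $U\ge U_*$, so the maximum principle gives the upper bound in (20).

Likewise, $D$ is superharmonic off the support of $(\nu-\rho)_+$. Up to reflection, this support lies in the cells of particles and in $[\alpha,\infty)$. There $U_\nu\ge U_-$ and $U\le U_*$, which gives the lower bound. Evaluating (20) at infinity and at a hole proves the other deterministic statements.

For the moment bound, let $\phi$ be a unit vector in the range of $\mathcal K$. Interpolate it at $\{1,\dots,N\}$, for which $|\ell_j(n)|\le(n+N)^{2N}/N!^2\le e^{2(n+N)}$ when $n>N$. This gives
$$\mathbb P(n\in X)=\sup_\phi\phi(n)^2\le Ne^{4(n+N)-T(n^2-N^2)/2}\le e^{-n}\qquad(n\ge CN).$$
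For a particle $n$ and a hole $m$, (19) gives $|r_{nm}|\asymp\frac n{|m^2-n^2|}e^{U_\nu(m)-U_\nu(n)}$. Allowing for the variation of $U_\nu$ within cells, we get
$$e^\Omega\le N^C\sum_{m\le\beta+1}\sum_{n\ge1}ne^{Tn}\,\mathbf 1_{n\in X}|r_{nm}|.$$
By (10) and Hölder's inequality, $\|\mathbf 1_{n\in X}r_{nm}\|_{3/2}\le\mathbb P(n\in X)^{1/6}$. Summing these norms finishes the proof. ∎

**Lemma 3.** *Let $u<0$ and $-CN^2\le\gamma\le\alpha^2$. Suppose that $\gamma\le-1$ or that $\sqrt\gamma\in\mathbb Z+\frac12$. Then, for every configuration and every $n\in X$,*
$$|A_n-\mathbf 1_{n^2<\gamma}|\le N^C\exp\left[\Omega+\Psi(\gamma)-\Psi(n^2)\right]. \tag{21}$$

*Proof.* We bound the terms of (12). Equations (19) and (20), together with $U_\nu(n)\ge U_-$, give
$$|H(n^2)|e^{-tn^2}\ge C^{-1}e^{\Psi(n^2)+U_-}.$$
On the line $y=\gamma+i\xi$ they give
$$|H(y)e^{-ty}|\le Ce^{\Psi(\gamma)+U_+}\,e^{\psi(y)-\psi(\gamma)}.$$
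Keeping only $x\in[\beta,\beta+2]$ in (17) bounds the last factor by $(1+\xi^2/CN^4)^{-1}$. Since $|y-n^2|\ge\frac12$, the integral in (12) obeys (21).

The residue at a hole $m<\sqrt\gamma$ has modulus at most
$$N^C\exp\left[U_\nu(m)+|u|Tm^2/2-\Psi(n^2)-U_-\right].$$
Here $U_\nu(m)\le U_+$ and $|u|Tm^2/2\le\Psi(\gamma)$. There are $O(N)$ such holes. ∎

### 3.3 The case $u\neq0$

Fix $\theta\in(0,1)$ and take $u=-\theta u_*$. Then $\sigma_k(u)$ has a limit $\sigma\in(0,1)$. Let $\sqrt\gamma$ be a point of $\mathbb Z+\frac12$ nearest to $\alpha\sigma_k(u)$, so that $\Psi(\gamma)=\min\Psi+o(\lambda)$. Fix a small $\varepsilon>0$ with $(1+\varepsilon)\sigma<1$.

If $|n-\sqrt\gamma|\ge\varepsilon\sqrt\gamma$, then (18) gives
$$\Psi(n^2)-\Psi(\gamma)\ge\delta\lambda(1+n^2/\alpha^2).$$
By Lemmas 2 and 3, replacing $A_n$ by $\mathbf 1_{n^2<\gamma}$ for all these $n$ changes (11) by at most $N^Ce^{-\delta\lambda}=o(1)$.

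Let $\mathcal B$ be the event that some hole is at most $(1+\varepsilon)\sqrt\gamma$. Since $U(\alpha\sqrt\eta)-U_*=\lambda\int_\eta^1f_k$, Lemma 2 shows that $\Omega\ge\delta\lambda$ on $\mathcal B$. Hence
$$\mathbb P(\mathcal B)\le\mathbb E[e^\Omega\mathbf 1_{\mathcal B}]\le N^Ce^{-\delta\lambda/2}. \tag{22}$$
By Lemma 3, the contribution of $\mathcal B$ to (11) is $o(1)$.

Outside $\mathcal B$, every site $n\le(1+\varepsilon)\sqrt\gamma$ is occupied, and $0\le A_n\le1$ there by (13). Thus $\Pi(u)=\frac13\gamma^{3/2}(1+O(\varepsilon)+o(1))$. This proves (14) for each fixed $\theta\in(0,1)$.

We also need a tail bound when $3u_*<\frac12$. Concavity gives $f_k\le2$ on $[-1,\infty)$. For $\theta=3$ and $\gamma=-\alpha^2$, (18) then gives $\Psi(n^2)-\Psi(\gamma)\ge\lambda(1+n^2/\alpha^2)$. By Lemmas 1–3,
$$\Pi(u)\le N^Ce^{-\lambda}\qquad(|u|\ge3u_*). \tag{23}$$

### 3.4 The case $u=0$

At $u=0$ the function $\Psi$ is flat beyond $\alpha^2$, and a separate argument is needed. By (9),
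$$\Pi(0)^{1/2}=\sup_\phi\,\langle\phi,a_0\rangle,$$
where $\phi(n)=p(n)e^{-Tn^2/4}$ runs over the unit vectors in the range of $\mathcal K$.

By Lemma 2, there is a configuration with $\Omega\le C\log N$. Use it to write $p=\sum_{n\in X}p(n)\ell_n$, and note that $|p(n)/Q'(n)|\le Ce^{-U_-}$. Let $\sqrt\gamma$ be the largest point of $\mathbb Z+\frac12$ not exceeding $\alpha$, so that $U(\sqrt\gamma)=U_*+O(1)$. On the line $y=\gamma(1+i\xi)$, equations (19) and (20), followed by (17) and (15), give
$$\Big|\frac{p(z)e^{-Ty/4}}{\sin\pi z}\Big|\le N^Ce^{\psi(y)-\psi(\gamma)}\le N^C(1+\xi^2/10)^{-\delta\lambda}. \tag{24}$$

Fix $\varepsilon>0$. Put $\omega=\sqrt{\lambda\log N}$ and $j=\lceil(1+\varepsilon)\omega\rceil$, and define the cutoff
$$\chi(y)=e^{-\omega y/\gamma}\sum_{i=0}^{j-1}\frac{(\omega y/\gamma)^i}{i!}.$$
On the same line, $|1-\chi|\le1+(1+\xi^2)^{j/2}$. For $|\xi|\le\xi_0(\varepsilon)$, the Chernoff bound gives the better estimate
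$$|1-\chi|\le e^{-\omega}\big(e\omega|1+i\xi|/j\big)^j\le e^{-\delta\omega}.$$

The function on the left of (24) has residue $\frac2\pi\phi(n)a_0(n)$ at $y=n^2$. Multiply it by $1-\chi$ and integrate along the line. Since $\log N\ll\omega\ll\lambda$, the integral tends to $0$. Therefore, uniformly in $\phi$,
$$\sum_{n^2>\gamma}\phi(n)a_0(n)\big(1-\chi(n^2)\big)=o(1).$$
The Cauchy–Schwarz inequality now yields
$$\Pi(0)^{1/2}\le\Big(\sum_{n^2<\gamma}n^2+\sum_{n^2>\gamma}n^2\chi(n^2)^2\Big)^{1/2}+o(1).$$
For $y\ge0$, $\chi(y)$ is a Poisson probability. It lies in $[0,1]$, and it is at most $e^{-\delta\omega y/\gamma}$ when $y\ge(1+2\varepsilon)\gamma$. Letting $\varepsilon\to0$, we conclude that
$$\limsup\ 3\Pi(0)/\alpha^3\le1. \tag{25}$$

We can now prove Theorem 1(i). The functions $\theta\mapsto3\Pi(\theta u_*)/\alpha^3$ are nonnegative and nonincreasing on $\theta\ge0$. On $(0,1)$ they converge to $[f_{k_\infty}^{-1}(\theta)]^{3/2}$, which decreases continuously from $1$ to $0$. Together with (25), this forces uniform convergence and proves (14). Combining (14) with (23),
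$$\int\left|3\Pi(u)/\alpha^3-\sigma_k(u)^3\right|du=o(u_*).$$
Since $\int\sigma_k^3\asymp u_*$, the total variation statement follows.

### 3.5 Large deviations outside the support

Suppose $k_\infty>0$, and fix $u<0$ as in Theorem 1(ii). Then $\Psi'(0)\ge\delta/N$, while $\Psi'(-\infty)=-t<0$. The function $N^{-1}[\psi(N^2x)-\psi(0)]$ converges to a smooth, strictly convex function of $x\le0$. So $\Psi$ has its minimum at some $\gamma\asymp-N^2$. Put $I=\Psi(0)-\Psi(\gamma)$.

Continue the expression (A.2) for $U''$ to $x=i\beta\eta$ and integrate twice. This shows that $\Psi(0)-\Psi(-\beta^2\eta^2)$ is the bracket in (6) multiplied by $T\beta^2/2=8K^2M^2/\pi^2$. Hence $I/M^2\to\varphi(c,u)>0$.

By convexity, $\Psi(n^2)\ge\Psi(0)+\delta n^2/N$. Lemmas 2 and 3 therefore give $\Pi(u)\le N^Ce^{-I}$.

For the lower bound, the same estimate shows that the terms $n>\alpha/2$ contribute at most $e^{-I-\delta N}$ in absolute value. As in (22), so does the event that there is a hole in $[1,\alpha/2]$. All other terms are nonnegative by (13). We keep only $n=1$, on the event $\Omega\le C\log N$. This event has probability at least $\frac12$, and it excludes holes in $[1,\alpha/2]$.

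On this event, (19) and (20) show that the logarithmic moment generating function of $S_1$ at $y-1$ is
$$\log\frac{H(y)}{H(1)}=\psi(y)-\psi(0)+O(\log N)\qquad(y\le-1).$$
Tilt the law of $S_1$ with $y=(1+\varepsilon)\gamma$. By the exponential Chebyshev inequality, $NS_1$ then concentrates at $\lim N\psi'(y)$. This value is strictly below $\lim Nt$ and within $O(\varepsilon)$ of it. Undoing the tilt gives
$$A_1=\operatorname{Prob}(S_1\le t)\ge e^{-I-O(\varepsilon N)}.$$
Thus $\log\Pi(u)=-I+o(N)$. Since $\int\Pi\asymp N^3$, Theorem 1(ii) follows. ∎

## 4 Double scaling regime

### 4.1 A linear system for $h(s,w)$

Let $q$ be the Hastings–McLeod solution of $q''=sq+2q^3$, with $q\sim\operatorname{Ai}$ at $+\infty$. It is positive and decreasing, and $q(s)\sim\sqrt{|s|/2}$ as $s\to-\infty$ [22]. Put $V=s+2q^2-2q'$. Then $2qV\to1$ as $s\to-\infty$ [7, section 2].

The Painlevé equation gives $V'=1-2qV$, so that $V(s)=\int_{-\infty}^s\exp(-2\int_x^sq)\,dx$. Since $q$ is decreasing,
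$$0<2qV\le1. \tag{26}$$

The psi-function $(\Phi_1,\Phi_2)$ solves
$$\partial_\zeta\Phi=\begin{pmatrix}4\zeta q&4\zeta^2+V+4q'\\-4\zeta^2-V&-4\zeta q\end{pmatrix}\Phi,\qquad\partial_s\Phi=\begin{pmatrix}q&\zeta\\-\zeta&-q\end{pmatrix}\Phi,$$
with $\Phi_1-i\Phi_2=e^{i(4\zeta^3/3+s\zeta)}+O(1/\zeta)$ for real $\zeta\to\pm\infty$. Both components are real, and $\Phi_2$ is odd in $\zeta$. For $w>0$ set
$$h(s,w)=\int_0^\infty\zeta\,\Phi_2\,e^{-w\zeta^2}d\zeta,\qquad b(s,w)=\int_0^\infty\Phi_1\,e^{-w\zeta^2}d\zeta.$$
In (1), $h$ is continued analytically in $w$. For each fixed real $w$, it decays faster than any exponential as $s\to+\infty$. This follows from its Airy representation [5, Eq. (2.11)].

Multiply the $\zeta$-equations for $\Phi_2$ and $\Phi_1$ by $e^{-w\zeta^2}$ and $\zeta e^{-w\zeta^2}$ respectively, and integrate by parts. The result is
$$\begin{aligned}\partial_wb&=(q+\tfrac w2)h+\tfrac V4b,\\ 4\,\partial_wh&=(w^2-4q^2+V+4q')\,h+\left[1+(\tfrac w2-q)V\right]b.\end{aligned} \tag{27}$$
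The $s$-equations give $\partial_sb=qb+h$ and $\partial_sh=\partial_wb-qh$. Hence
$$\partial_sb=qb+h,\qquad\partial_sh=\tfrac w2h+\tfrac V4b. \tag{28}$$
Both systems extend to all $w$ by analytic continuation. Integral transforms of this kind between Lax systems were studied in Ref. [23]. The feature we use is that the off-diagonal coefficients in (28) are positive.

**Lemma 4.** *One has $hb<0$ on $\mathbb R^2$. The positive function $\kappa=-h/b$ is decreasing in $w$.*

*Proof.* If $(h,b)$ vanished at one point, it would vanish identically by (27) and (28), contradicting (1). Suppose $hb\ge0$ at some point. After a common change of sign, both functions are nonnegative there. By (28) they are positive for all larger $s$, and then $\partial_sh\ge\frac w2h$. This contradicts the decay of $h$.

Thus $h$ and $b$ have constant and opposite signs. Since $\partial_s|b|\le q|b|$, the function $b$ is bounded as $s\to+\infty$.

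For $w_1<w_2$, put $Y=h_2b_1-h_1b_2=b_1b_2(\kappa_1-\kappa_2)$, where the index refers to $w_i$. By (28),
$$\partial_sY=(q+\tfrac{w_1}2)Y+\tfrac{w_2-w_1}2\,h_2b_1.$$
The last term is negative. So $Y\exp[-\int_0^s(q+w_1/2)]$ is strictly decreasing, and its limit at $+\infty$ is $0$. Hence $Y>0$. ∎

Let $W(s,w)=\frac4{\pi^2}h(s,w)h(s,-w)$, which is positive by Lemma 4. Equations (27) and (28) give
$$4\,\partial_w\log W=\frac{1-qV-wV/2}{\kappa(s,-w)}-\frac{1-qV+wV/2}{\kappa(s,w)}, \tag{29}$$
$$4\,\partial_s\log W=-\frac V{\kappa(s,w)}-\frac V{\kappa(s,-w)}. \tag{30}$$
By (26) and Lemma 4, $W$ is decreasing in $|w|$ and in $s$.

Recall that $\log\mathcal F_1(s)=-\frac12\int_s^\infty[(x-s)q^2+q]\,dx$ [24]. Integrating (1) over $w$, dividing by $\mathcal F_1$ and differentiating in $s$, we obtain
$$\int_{\mathbb R}W(s,w)\,dw=-(\log\mathcal F_1)''(s)=\frac{V-s}4. \tag{31}$$
This holds first for almost every $s$, and then for every $s$ by monotonicity.

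### 4.2 The Riccati equation for $s\to-\infty$

By (28),
$$-\partial_s\kappa=-\kappa^2+\mu\kappa+V/4,\qquad\mu=q-w/2. \tag{32}$$
Write $w=2q(s)\theta$. We claim that as $s\to-\infty$, uniformly for $\theta$ in compact subsets of $\mathbb R\setminus\{1\}$,
$$\kappa\sim q(1-\theta)\quad(\theta<1),\qquad\kappa\sim\frac1{8q^2(\theta-1)}\quad(\theta>1). \tag{33}$$

To see this, solve (32) from $s+1$ down to $s$, with $w$ fixed. On this interval $\mu\sim q(s)(1-\theta)$ and $V\sim1/(2q(s))$. For $\kappa>0$, the right side of (32) increases with $\mu$ and $V$. So $\kappa$ lies between the two solutions obtained by freezing these coefficients at their minima and at their maxima.

For frozen coefficients, let $\kappa_-<0<\kappa_+$ be the roots of the right side. Both $|\kappa_+/\kappa_-|$ and its inverse are $O(q^3)$. For any positive initial value, the ratio $(\kappa-\kappa_+)/(\kappa-\kappa_-)$ is therefore initially $O(q^3)$. Over the interval it is multiplied by $e^{-(\kappa_+-\kappa_-)}\le e^{-\delta q}$. The final value is thus $\kappa_+(1+o(1))$, where $\kappa_+=\frac12(\mu+\sqrt{\mu^2+V})$. This proves (33).

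### 4.3 Limiting form of the jpdf

Insert (33) and $qV\to\frac12$ into (29). Locally uniformly,
$$\partial_\theta\log W(s,2q\theta)=\begin{cases}-\dfrac\theta{1-\theta^2}+o(1),&0\le\theta<1,\\[2mm]-2q^3\,(\theta^2-1+o(1)),&\theta>1.\end{cases} \tag{34}$$
The monotonicity of $\kappa$ covers the remaining ranges, for large $|s|$. If $|\theta-1|\le\varepsilon$, the derivative in (34) lies in $[-C\varepsilon q^3,0]$, with $C$ absolute. If $w\ge4q$, then (26) and (29) give
$$\partial_w\log W\le\tfrac18\left[\kappa(s,0)^{-1}-\kappa(s,4q)^{-1}\right]\le-q^2/2.$$

Since $W$ is monotone in $|w|$, it follows that $W(s,2q\theta)/W(s,0)\to(1-\theta^2)_+^{1/2}$, both uniformly and in $L^1(d\theta)$. The normalization (31) then gives $\pi qW(s,0)\sim|s|/4$. Therefore, uniformly in $w$,
$$W(s,w)=\frac1{4\pi}\left(2|s|-w^2\right)_+^{1/2}+o(|s|^{1/2}). \tag{35}$$

Now integrate (35) in (1). Any fixed half-line $x\ge x_0$ contributes at most $\int_{x_0}^\infty W(x,0)\,dx<\infty$. This proves (7).

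By (31), $\mathcal F_1'/\mathcal F_1\sim s^2/8$. Hence the conditional density of $w/\sqrt{2|s|}=\mathcal T/\sqrt{|\mathcal M|/2}$ converges pointwise to $\frac8{3\pi}(1-\theta^2)_+^{3/2}$. This limit has mass $1$, so Scheffé's lemma gives convergence in total variation.

For $\theta>1$, integrating (34) and using the bound near $\theta=1$ gives, locally uniformly,
$$\log W(s,2q\theta)=-\tfrac23q^3(\theta-1)^2(\theta+2)+o(q^3). \tag{36}$$
By (28), (30) and Lemma 4,
$$\partial_s\log W(s,w)\le-\frac V{4\kappa(s,0)}=\partial_s\log|h(s,0)|<0.$$
Consequently, for $s<0$,
$$W(s+1,w)\le\int_s^\infty W(x,w)\,dx\le W(s,w)\int_s^\infty\frac{h(x,0)}{h(s,0)}\,dx\le(|s|+C)\,W(s,w).$$
Together with (36) and $q^3\sim(|s|/2)^{3/2}$, this proves (8) and completes the proof of Theorem 2. ∎

## 5 Conclusion

The Douglas–Kazakov transition, which is of third order for the law of $M$, appears as a delocalization transition for $\tau_M$. Under condition (4), the time of the maximum fills an interval of half-width $u_*$, with density proportional to $\sigma_k^3$. Near the transition, $u_*\sim\sqrt{(c-1)/8}$. With the scaling of Ref. [4], namely $M=\sqrt{2N}+2^{-11/6}sN^{-1/6}$ and $u=2^{-8/3}wN^{-1/3}$, this interval is $|w|\le\sqrt{2|s|}$. The amplitudes in (5) and (7) match as well, although the two formulas were proved independently.

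At finite $N$, the window $1\ll|s|=O((\log N)^{2/3})$ is not covered, because of the factors $N^C$ in Lemmas 2 and 3. We have not treated $M\ll\sqrt N$ either. For lattice polymers, Theorem 2 applies when the Airy limit is taken before the limit $m\to-\infty$.

## Appendix A: The equilibrium density

Put $x_*^2=\beta^2(1-E/K)$. Since $K-E<k^2K$, one has $x_*<\alpha$. Let $\rho$ be even, equal to $1$ on $[0,\alpha]$ and to $0$ on $[\beta,\infty)$, with
$$\rho'(x)=-\frac T{2\pi}\frac{x^2-x_*^2}{\sqrt{(x^2-\alpha^2)(\beta^2-x^2)}}\qquad(\alpha<x<\beta).$$
The total decrease is $\frac2\pi(KE'+EK'-KK')$, where $K',E'$ are the complementary elliptic integrals. This equals $1$ by Legendre's relation, so $\rho$ can be taken continuous.

Let $G(z)=\int\rho(x)(z-x)^{-1}dx$. Comparing jumps across the real axis and values at infinity gives
$$G'(z)=\frac T2\left[1-\frac{z^2-x_*^2}{\sqrt{(z^2-\alpha^2)(z^2-\beta^2)}}\right], \tag{A.1}$$
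where the square root behaves like $z^2$ at infinity. The coefficient of $z^{-2}$, together with (2), yields
$$\int\rho=\frac{8EK-4(1-k^2)K^2}T=2N+1.$$

The function $U'=\operatorname{Re}G-Tx/2$ is odd and continuous. By (A.1), $U''=0$ on $(\alpha,\beta)$ and $U''<0$ on $(\beta,\infty)$, while
$$U''(x)=\frac T2\frac{x^2-x_*^2}{\sqrt{(\alpha^2-x^2)(\beta^2-x^2)}}\qquad(|x|<\alpha). \tag{A.2}$$
The substitution $x=\alpha\operatorname{sn}v$ gives $U'=-2KZ(v)$. The function $Z$ is concave on $[0,K]$ and vanishes at both ends. So $U$ decreases on $[0,\alpha]$, is constant on $[\alpha,\beta]$, and decreases afterwards.

Finally, $|\rho'(x)|\ge\frac T{2\pi\beta}\sqrt{x^2-\alpha^2}$ on $(\alpha,\beta)$. Hence $1-\rho\ge\delta k^2$ on $[\frac32\alpha,2\alpha]$, which gives the second part of (15).
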